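# Two-Step Covariance Steering Is as Hard as Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-energy steering of a discrete-time linear stochastic system between two Gaussian distributions, with no state or input constraints. Without diffusion, the problem is solved by singular value decompositions. With diffusion, it is known to reduce to a semidefinite program. We prove the converse. Every semidefinite program with bounded diagonal can be rewritten, to any prescribed accuracy and in linearly many operations, as a two-step steering problem for a fully actuated time-invariant system. Its solution is read from the covariance of the first input. A second construction uses only decoupled scalar systems with identical noise and control channels, and places the whole program in the boundary covariances. Both constructions use a scaling parameter that is polynomially small in the accuracy and in the size and magnitude of the program. It follows that, on rational data, the optimal energy can be compared with a threshold in polynomially many arithmetic operations if and only if semidefinite feasibility can be decided in that way. For general two-step systems of dimension $n$, estimating the energy within a factor $2^n$ is P-hard. Unconditionally, it requires $\Omega(\sqrt{n/\log n})$ successive rounds of rational linear algebra for infinitely many $n$.

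## I. Introduction

Covariance steering asks for the feedback of least expected energy that takes a linear stochastic system from one Gaussian distribution to another in a given time. It resembles the LQG problem, with the terminal weight replaced by a terminal covariance. This paper determines whether the resemblance extends to computation, that is, whether covariance steering is a problem of linear algebra or of general convex optimization.

Goldshtein and Tsiotras [1] solved the diffusion-less discrete-time problem by singular value decompositions. They treated diffusion by superposing diffusion-less systems, one for each noise sample. The result is an LQG controller whose terminal weight $\Lambda$ solves

$$\sum_{k=0}^{N+1}(I+W_k\Lambda)^{-1}M_k(I+\Lambda W_k)^{-1}=\Sigma_F. \tag{1}$$

Here $W_k$ is the Gramian of the inputs from step $k$ on, and $M_k$ is the open-loop terminal covariance of the randomness first observed at step $k$. Since (1) has a single matrix unknown, it suggests a method much cheaper than the convex programs of Bakolas [2].

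Several results support this expectation. In continuous time, Chen, Georgiou and Pavon [3] found a closed form when the noise and control channels coincide, and proposed a semidefinite program (SDP) when they differ. Ito and Kashima [4] found a closed form for an entropy-regularized discrete-time problem. Liu and Tsiotras [5] showed that reachability of a covariance is decided by explicit matrix inequalities in the data.

The closest work is that of Liu, Rapakoulias and Tsiotras [6]. They proved existence and uniqueness of the optimal law and gave a lossless SDP formulation; see also [7]. They remarked that a closed form may be unavailable in discrete time even for matched channels [6, Remark 4]. Reformulations for numerical solution continue to appear [8]. These works reduce covariance steering to optimization. To our knowledge, no reduction in the opposite direction has been given.

#### Main Contribution

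We show that one injection of noise between two control steps gives covariance steering the full difficulty of semidefinite programming.

- Theorem 1 embeds any SDP of size $s$ with bounded diagonal, to arbitrary accuracy, in a two-step time-invariant problem with $O(s)$ states and $O(s)$ nonzero data.
- Theorem 2 does the same, with dense boundary covariances, for decoupled scalar systems $x^+=ax+u+w$ in which $a$ takes only two values. The continuous-time counterpart of this matched problem has a closed form.
- Corollaries 1–3 give an equivalence with semidefinite feasibility in the arithmetic model, P-hardness, and an unconditional lower bound on the number of successive rational linear-algebra steps.

Two steps is the least possible, since with one step the noise can be subtracted from the target and the formula of [1] applies. These are worst-case results. The instances are ill-conditioned, and we make no claim about well-conditioned ones.

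In spirit, the results parallel the equivalence of two-commodity flow with linear programming [9], [10] and the P-completeness of Markov decision problems [11]. The main new ingredient is Proposition 2. The corollaries combine it with known techniques, which are credited where they are used.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random vector, $\|z\|_2=(\mathbb E|z|^2)^{1/2}$. Stacked vectors and matrices are written $(a;b)$.

Section II states the two problems. Section III gives the embedding, and Section IV transfers it to matched channels. Section V derives the computational consequences, and Section VI contains an example.

## II. Problem Statement

### A. Problem Formulation

Consider

$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N, \tag{2}$$

where $x_k\in\mathbb R^n$, $x_0\sim\mathcal N(0,\Sigma_0)$, and the $w_k$ are standard Gaussian vectors, independent of each other and of $x_0$. A control law is *causal* if each $u_k$ is a square-integrable function of $x_0,\dots,x_k$ and of independent private randomness. It is *admissible* if, in addition, $x_{N+1}\sim\mathcal N(0,\Sigma_F)$. Its energy is

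$$J=\mathbb E\sum_{k=0}^N|u_k|^2,$$

and $J^\star$ is the infimum of $J$ over admissible laws. Nonlinear and randomized laws are allowed throughout.

We call the data *regular* if every $A_k$ is invertible, every $B_k$ has rank $n$, $\Sigma_0\succ0$, and $\Sigma_F\succ G_NG_N^\top$. A regular problem is feasible and is solved by linear state feedback [6]. The problems in Theorems 1 and 2 are regular, so their difficulty does not come from reachability.

### B. Semidefinite Programs

Let $F_0,\dots,F_p$ be symmetric $q\times q$ matrices and let $b\in\mathbb R^p$. Consider

$$\varphi^\star=\min\big\{\operatorname{Tr}[F_0X]:\ \operatorname{Tr}[F_iX]=b_i\ (1\le i\le p),\ X\succeq0,\ X_{jj}\le1\ (1\le j\le q)\big\}, \tag{3}$$

with $\varphi^\star=+\infty$ if there is no feasible point. Any standard-form SDP with a known bound on its solution takes this form after scaling.

The *size* $s$ of (3) is $p+q$ plus the total number of nonzero entries of $F_0,\dots,F_p$. The number $M\ge1$ is an upper bound on the absolute values of the data. A matrix $X\succeq0$ is *$\delta$-feasible* if $|\operatorname{Tr}[F_iX]-b_i|\le\delta$ and $X_{jj}\le1+\delta$ for all $i\ge1$ and all $j$.

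## III. Embedding a Semidefinite Program

### A. Rank-One Constraints

The first step is a routine introduction of slack variables.

**Proposition 1.** *Let $R=3sM^2$. From (3) one can construct, in $O(s)$ operations, a number $j_0\in[0,6s^2M^2]$, a vector $c\in[0,R]^r$, and a matrix $P\in\mathbb R^{r\times\ell}$ with rows $p_i^\top$. Here $r\le12s$, $\ell\le4s$, $|p_i|\le R$, and each $p_i$ has at most four nonzero entries. For fixed $M$, only $c$ depends on $b$, and it does so affinely. Moreover:*

*(a) For every feasible $X$ there is $Z\succeq0$ with $p_i^\top Zp_i=c_i$ for all $i$ and $\operatorname{Tr}Z=j_0+\operatorname{Tr}[F_0X]$.*

*(b) If $Z\succeq0$ and $|p_i^\top Zp_i-c_i|\le\delta$ for all $i$, then the leading $q\times q$ block $X$ of $Z$ is $4s\delta$-feasible, and $|\operatorname{Tr}Z-j_0-\operatorname{Tr}[F_0X]|\le4s\delta$.*

*Proof.* The proof is in the Appendix. ∎

### B. Steering the Off-Diagonal Entries

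An input of covariance $Z$ acting through $P$ costs $\operatorname{Tr}Z$ and adds $PZP^\top$ to the state covariance. Proposition 1 prescribes only the diagonal of this matrix, whereas a terminal covariance constraint prescribes all of it. We therefore need a way to correct the off-diagonal entries at negligible cost that cannot be used on the diagonal. Feedback on two large random signals, observed at different times, provides one.

Let $\alpha,\beta,\omega$ be independent $\mathcal N(0,I_r)$ vectors, and let $D=\operatorname{diag}[2,3,\dots,r+1]$. For $\varepsilon>0$ define

$$\xi^\circ=\varepsilon^{-3}\beta+\varepsilon^{-6}D\omega,\qquad \eta^\circ=\varepsilon^{-3}\beta+\varepsilon^{-6}\omega,$$

$$\widehat\Sigma=\operatorname{Cov}(\xi^\circ;\eta^\circ)+\begin{bmatrix}\operatorname{diag}[c]+\varepsilon^4I&0\\0&0\end{bmatrix}. \tag{4}$$

Since $D-I$ is invertible and $c\ge0$, we have $\widehat\Sigma\succ0$.

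**Proposition 2.** *Let $R\ge1$, let $P\in\mathbb R^{r\times\ell}$ have rows with $|p_i|\le R$, let $c\in[0,R]^r$, and let $0<\varepsilon\le1/(3r^2R^2)$.*

*(a) Suppose $Z\succeq0$ and $p_i^\top Zp_i=c_i$ for all $i$. Then there are random vectors $f,g$, linear in $(\alpha,\beta)$, and $h$, linear in $\omega$, such that*

$$\big(\xi^\circ+\varepsilon^2\alpha+Pf+\varepsilon g\,;\ \eta^\circ+\varepsilon^5h\big) \tag{5}$$

*has covariance exactly $\widehat\Sigma$, and $\mathbb E[|f|^2+|g|^2+|h|^2]\le\operatorname{Tr}Z+\varepsilon$.*

*(b) Let $\rho\ge1$, and let $f,g,e,v$ be random vectors such that $(f,g)$ is independent of $\omega$ and, for all $i$,*

$$\|f\|_2,\ \|g\|_2\le\rho,\qquad\|e_i\|_2\le\varepsilon^7\rho,\qquad\|v_i\|_2\le3R\varepsilon^4\rho .$$

*Suppose that the second-moment matrix of*

$$\big(\xi^\circ+\varepsilon^2\alpha+Pf+\varepsilon g+e\,;\ \eta^\circ+v\big) \tag{6}$$

*differs from $\widehat\Sigma$ by at most $\varepsilon$ in each entry. Then $Z=\mathbb E[ff^\top]$ satisfies*

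$$|p_i^\top Zp_i-c_i|\le25\,rR\,\varepsilon\rho^2\quad\text{for all }i.$$

*Proof.* (a) Let $H=PZP^\top$. Its diagonal is $c$, so $|H_{ij}|\le R$. Define a skew-symmetric matrix by $\Omega_{ij}=H_{ij}/(j-i)$ for $i\ne j$. Then

$$D\Omega^\top+\Omega D=H-\operatorname{diag}[c],\qquad\|\Omega\|_F\le rR. \tag{7}$$

The matrix $U=\exp(\varepsilon^{12}\Omega)$ is orthogonal. Put $C=\varepsilon^{-12}(U-I)$. Unitary diagonalization of $\Omega$ gives

$$\|C\|_F\le rR,\qquad\|C-\Omega\|\le\tfrac12\varepsilon^{12}r^2R^2 .$$

We seek (5) in the form $(\xi;\eta)$, where

$$\xi=\xi^\circ+Y\alpha-\varepsilon^3DC^\top\beta,\qquad\eta=\eta^\circ+\varepsilon^6C\omega=\varepsilon^{-3}\beta+\varepsilon^{-6}U\omega,$$

and $Y$ is symmetric. The correction to $\eta^\circ$ only rotates $\omega$, so $\operatorname{Cov}\eta=\operatorname{Cov}\eta^\circ$. In the cross-covariance the two corrections cancel:

$$\mathbb E[\xi\eta^\top]=\varepsilon^{-6}I-DC^\top+\varepsilon^{-12}DU^\top=\varepsilon^{-6}I+\varepsilon^{-12}D=\mathbb E[\xi^\circ\eta^{\circ\top}].$$

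The remaining block of (4) is matched if and only if

$$Y^2=\operatorname{diag}[c]+\varepsilon^4I+DC^\top+CD-\varepsilon^6DC^\top CD .$$

By (7), the right-hand side is $H+\varepsilon^4I+\Delta$, where, using $\|D\|\le2r$,

$$\|\Delta\|\le2\varepsilon^{12}r^3R^2+4\varepsilon^6r^4R^2\le\varepsilon^4 .$$

It therefore lies between $H$ and $H+2\varepsilon^4I$. Let $Y$ be its positive semidefinite square root. Operator monotonicity of the square root gives $0\preceq Y-H^{1/2}\preceq2\varepsilon^2I$, and so $\|Y-H^{1/2}-\varepsilon^2I\|\le\varepsilon^2$.

By the polar decomposition, $H^{1/2}=PZ^{1/2}V$ for some $V$ with $\|V\|\le1$. Set

$$f=Z^{1/2}V\alpha,\qquad g=\varepsilon^{-1}(Y-H^{1/2}-\varepsilon^2I)\alpha-\varepsilon^2DC^\top\beta,\qquad h=\varepsilon C\omega .$$

Then (5) equals $(\xi;\eta)$. Also $\mathbb E|f|^2\le\operatorname{Tr}Z$, and

$$\mathbb E[|g|^2+|h|^2]\le r\varepsilon^2+4\varepsilon^4r^4R^2+\varepsilon^2r^2R^2\le3\varepsilon^2r^2R^2\le\varepsilon .$$

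(b) Denote (6) by $(\xi;\eta)$, fix $i$, and consider the quadratic form

$$Q(x,y)=x^2-2xy+(i+1)y^2 .$$

The hypothesis on the second moments gives

$$\big|\mathbb EQ(\xi_i,\eta_i)-\mathbb EQ(\xi_i^\circ,\eta_i^\circ)-c_i\big|\le\varepsilon^4+(r+4)\varepsilon\le6r\varepsilon. \tag{8}$$

Let $z=\xi_i-\xi_i^\circ$. We have $\xi_i^\circ-\eta_i^\circ=i\varepsilon^{-6}\omega_i$ and $(i+1)\eta_i^\circ-\xi_i^\circ=i\varepsilon^{-3}\beta_i$. Hence

$$Q(\xi_i,\eta_i)-Q(\xi_i^\circ,\eta_i^\circ)=Q(z,v_i)+2i\varepsilon^{-6}z\omega_i+2i\varepsilon^{-3}v_i\beta_i. \tag{9}$$

The vectors $\alpha$, $f$ and $g$ are uncorrelated with $\omega$, so $\mathbb E[z\omega_i]=\mathbb E[e_i\omega_i]$. The expectations of the last two terms of (9) are therefore bounded in absolute value by $2r\varepsilon\rho$ and $6rR\varepsilon\rho$.

For the first term, $\|p_i^\top f\|_2\le R\rho$ and $\|z-p_i^\top f\|_2\le3\varepsilon\rho$. Thus $\|z\|_2\le2R\rho$, and

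$$|\mathbb Ez^2-p_i^\top Zp_i|\le9R\varepsilon\rho^2,$$

$$|\mathbb EQ(z,v_i)-\mathbb Ez^2|\le(12R^2\varepsilon^4+18rR^2\varepsilon^8)\rho^2\le\varepsilon\rho^2 .$$

These four errors and the error in (8) sum to less than $25rR\varepsilon\rho^2$. ∎

### C. The Steering Problem

Take $N=1$, $n=2r$, and the time-invariant system

$$A=\begin{bmatrix}0&\varepsilon^{-4}I\\ \varepsilon^4I&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0&\varepsilon^7I\\ \varepsilon^4P&\varepsilon^5I&0\end{bmatrix},\qquad G=\begin{bmatrix}\varepsilon^{-10}I\\ \varepsilon^{-2}D\end{bmatrix}, \tag{10}$$

with boundary covariances

$$\Sigma_0=\operatorname{Cov}\big(\varepsilon^2\alpha+\varepsilon^{-3}\beta\,;\ \varepsilon^{-3}\beta\big),\qquad\Sigma_F=\widehat\Sigma+GG^\top. \tag{11}$$

**Theorem 1.** *Let $P,c,j_0$ be obtained from (3) by Proposition 1. Let $\kappa=4000s^4M^4$ and $0<\varepsilon\le1/\kappa$. The problem (10)–(11) is regular, has $n\le24s$ states and $O(s)$ nonzero data, and is constructed in $O(s)$ arithmetic operations. Furthermore:*

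*(a) If (3) is feasible, then $J^\star\le j_0+\varphi^\star+\varepsilon$.*

*(b) Consider any causal law of energy $J$ for which $\mathbb E[x_2x_2^\top]$ is within $\varepsilon$ of $\Sigma_F$ in each entry. Let $X$ be the second-moment matrix of the first $q$ components of $u_0$. Then, with $\delta=\kappa\varepsilon(1+J)$,*

$$X\text{ is }\delta\text{-feasible},\qquad\operatorname{Tr}[F_0X]\le J-j_0+\delta .$$

*(c) As $\varepsilon\to0$, we have $J^\star-j_0\to\varphi^\star$, including when $\varphi^\star=+\infty$. If (3) is feasible, every limit point of the matrices $X$ of optimal laws solves (3).*

*Proof.* We have $A^2=I$, and $B$ has full row rank. The matrices $\Sigma_0$ and $\widehat\Sigma$ are positive definite. Both $\Sigma_0$ and $\Sigma_F$ consist of four diagonal blocks, and $P$ has $O(s)$ nonzero entries. This proves the preliminary assertions. Proposition 2 applies because $3r^2R^2\le3888s^4M^4\le\kappa$.

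Write $x_0=(\varepsilon^2\alpha+\varepsilon^{-3}\beta;\varepsilon^{-3}\beta)$ and $w_0=\omega$. Split $u_k=(u_k';u_k'';u_k''')$ according to the columns of $B$. Two steps of (2) give

$$x_2-Gw_1=\begin{bmatrix}\xi^\circ+\varepsilon^2\alpha+Pu_0'+\varepsilon u_0''+\varepsilon^7u_1'''\\ \eta^\circ+\varepsilon^4Pu_1'+\varepsilon^5u_1''+\varepsilon^{11}u_0'''\end{bmatrix}. \tag{12}$$

The right-hand side is independent of $w_1$. Its second-moment matrix is therefore $\mathbb E[x_2x_2^\top]-GG^\top$.

(a) Apply Propositions 1(a) and 2(a) to a solution of (3), and take $u_0=(f;g;0)$ and $u_1=(0;h;0)$. The vectors $\alpha,\beta$ are linear functions of $x_0$. Since $G$ has full column rank, $\omega$ is a linear function of $x_1-Ax_0-Bu_0$. The law is thus causal and linear, and (12) gives $x_2\sim\mathcal N(0,\Sigma_F)$. Its energy is at most $j_0+\varphi^\star+\varepsilon$.

(b) By causality, $u_0$ is independent of $\omega$. So (12) satisfies the hypotheses of Proposition 2(b) with $f=u_0'$, $g=u_0''$ and $\rho^2=1+J$. The matrix $Z=\mathbb E[u_0'u_0'^\top]$ has trace at most $J$. Proposition 1(b) now gives the claim, since $4s\cdot25rR\le3600s^3M^2\le\kappa$.

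(c) Suppose $J^\star$ has a finite limit $\bar J$ along a sequence $\varepsilon\to0$. By (b), the corresponding matrices $X$ are bounded, and each limit point is feasible with objective value at most $\bar J-j_0$. Hence $\liminf(J^\star-j_0)\ge\varphi^\star$. Together with (a), this proves both assertions. ∎

Suppose (3) is feasible, and choose $\varepsilon=\delta/(10\kappa s^2M^2)$ for a desired accuracy $\delta\le1$. A law as in (b) with $J\le J^\star+\varepsilon$ has $1+J\le9s^2M^2$. It yields a $\delta$-feasible $X$ with $\operatorname{Tr}[F_0X]\le\varphi^\star+\delta$. Since $\log(1/\varepsilon)=O(\log(2sM/\delta))$, a high-accuracy steering solver that returns the input covariance is a solver for (3), with only a constant-factor increase in problem size.

*Remark.* Feeding the columns of $AB$, $AG$, $B$ and $G$, in this order and one per step, into a system with $A_k=I$ reproduces (12). Thus the optimal energy is the same for a time-varying system with a scalar input, a scalar noise and horizon $O(s)$. Applying the four matrices on four consecutive unit intervals gives the same conclusion in continuous time, with piecewise constant coefficients. In that case Jensen's inequality shows that it suffices to use inputs that are constant on each interval.

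## IV. Relation with the Matched-Channel Problem

The noise and control channels in (10) are very different, and the continuous-time theory [3] suggests that this is the source of the difficulty. In discrete time, however, the mismatch can be moved into the boundary covariances. We use the familiar fact [1], [3] that quadratic functions of the initial or the terminal state have fixed expectations and may be added to the cost.

**Theorem 2.** *With $r,j_0,\kappa,\varepsilon$ as in Theorem 1, consider the two-step system*

$$x_{k+1}=Ax_k+u_k+w_k,\qquad A=\begin{bmatrix}aI_r&0\\0&\frac34I_r\end{bmatrix},\qquad a=\frac{\varepsilon^{-16}-\varepsilon^{16}}2 . \tag{13}$$

*A bounded number of matrix sums, products, inversions and traces produces regular boundary covariances, a number $j_1$, and a matrix $L$ with the following properties.*

*(a) If (3) is feasible, then $J^\star-j_1\le j_0+\varphi^\star+\varepsilon$.*

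*(b) For any admissible law of energy $J$, let $X$ be the second-moment matrix of $L(x_0;u_0)$. Then $J\ge j_1$ and, with $\delta=\kappa\varepsilon(1+J-j_1)$,*

$$X\text{ is }\delta\text{-feasible},\qquad\operatorname{Tr}[F_0X]\le J-j_1-j_0+\delta .$$

*Consequently, Theorem 1(c) holds with $J^\star-j_1$ in place of $J^\star$. Only the terminal covariance and $j_1$ depend on $b$, and they do so affinely.*

*Proof.* We first define a weighted problem, then show that it is equivalent to steering (13), and finally apply Proposition 2 to it.

*The weighted problem.* Let $\sigma=\sqrt{1+a^2}=(\varepsilon^{-16}+\varepsilon^{16})/2$, and put

$$\tau=\frac{5\varepsilon^{-6}}{4\sigma},\qquad\lambda=\frac{\varepsilon^{12}\sigma^2}2,\qquad S=PP^\top+\varepsilon^2I,\qquad\Gamma=\begin{bmatrix}\varepsilon^{-6}D&\tau D\\ \varepsilon^{-6}I&-\tau I\end{bmatrix},$$

$$R_0=\begin{bmatrix}S^{-1}&0\\0&(\lambda-\varepsilon^{-10})I\end{bmatrix},\qquad R_1=\begin{bmatrix}\lambda D^{-2}-S^{-1}&0\\0&\varepsilon^{-10}I\end{bmatrix}.$$

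We have $\tau\le\frac52\varepsilon^{10}$, $\lambda\ge\varepsilon^{-20}/8$, $\|D\|\le1/(300\varepsilon)$ and $S^{-1}\preceq\varepsilon^{-2}I$. Therefore

$$\tau\|D\|\le\varepsilon^8,\qquad\lambda-\varepsilon^{-10}\ge\varepsilon^{-16},\qquad\lambda D^{-2}-S^{-1}\succeq\varepsilon^{-16}I. \tag{14}$$

In particular $R_0,R_1\succ0$. The matrix $\Gamma$ is invertible, and multiplication gives

$$\Gamma^\top(R_0+R_1)\Gamma=2\lambda\begin{bmatrix}\varepsilon^{-12}I&0\\0&\tau^2I\end{bmatrix}=I+A^2. \tag{15}$$

Let $\bar x=(\varepsilon^2\alpha+\varepsilon^{-3}\beta;\varepsilon^{-3}\beta)$ and $w_0=(\omega;\omega')$. The weighted problem is to choose $y_0$ after observing $\bar x$, and $y_1$ after also observing $w_0$, so as to minimize

$$\bar J=\mathbb E\big[(y_0-\bar x)^\top R_0(y_0-\bar x)+(y_1-y_0-\Gamma w_0)^\top R_1(y_1-y_0-\Gamma w_0)\big]$$

subject to $y_1\sim\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma=\widehat\Sigma+\tau^2(D;-I)(D;-I)^\top$.

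*Equivalence with (13).* Let $T_k=A^{-1}\Gamma^\top R_k$. Give (13) the regular boundary covariances

$$T_0\operatorname{Cov}(\bar x)\,T_0^\top\qquad\text{and}\qquad I+T_1\bar\Sigma\,T_1^\top .$$

Write $z_k=Ax_k+u_k$, so that $x_{k+1}=z_k+w_k$. The invertible substitutions

$$x_0=T_0\bar x,\qquad z_0=\Gamma^{-1}y_0,\qquad z_1=T_1y_1$$

identify the admissible laws of the two problems. For the terminal condition this follows by taking characteristic functions, since $w_1$ is independent of $z_1$.

Expand both costs, using (15) and the independence of $z_0$ and $w_0$. Both contain the term

$$\mathbb E\big[z_0^\top(I+A^2)z_0-2z_0^\top Ax_0-2z_1^\top A(z_0+w_0)\big].$$

The remaining terms give

$$J-\bar J=\mathbb E\big[|Ax_0|^2+|z_1|^2+|Aw_0|^2\big]-\mathbb E\big[\bar x^\top R_0\bar x+y_1^\top R_1y_1+w_0^\top\Gamma^\top R_1\Gamma w_0\big].$$

The right-hand side is determined by the boundary data. We call it $j_1$. It depends on $b$ only through $\bar\Sigma$, and hence affinely.

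*Application of Proposition 2.* Write $y_0-\bar x=(d_1;d_2)$ and $y_1-y_0-\Gamma w_0=(d_3;d_4)$. Then

$$y_1=\big(\xi^\circ+\varepsilon^2\alpha+d_1+d_3+\tau D\omega'\,;\ \eta^\circ+d_2+d_4-\tau\omega'\big).$$

The minimum of $|f|^2+|g|^2$ subject to $Pf+\varepsilon g=d_1$ is $d_1^\top S^{-1}d_1$. It is attained at

$$f=P^\top S^{-1}d_1,\qquad g=\varepsilon S^{-1}d_1. \tag{16}$$

For (a), take $f,g,h$ from Propositions 1(a) and 2(a), and set $d_1=Pf+\varepsilon g$, $d_4=\varepsilon^5h$ and $d_2=d_3=0$. Then $y_1\sim\mathcal N(0,\bar\Sigma)$ and $\bar J\le j_0+\varphi^\star+\varepsilon$.

For (b), define $f,g$ by (16), and put

$$e=d_3+\tau D\omega',\qquad v=d_2+d_4-\tau\omega',\qquad\rho^2=1+\bar J .$$

By (14) and the definition of $\bar J$, we have $\|d_2\|_2,\|d_3\|_2\le\varepsilon^8\rho$ and $\|d_4\|_2\le\varepsilon^5\rho$. The entries of $\bar\Sigma-\widehat\Sigma$ are at most $\varepsilon^{16}$ in absolute value. So Proposition 2(b) applies, and $\mathbb E|f|^2\le\bar J=J-j_1$. The first $q$ components of $f$ are a fixed linear function $L(x_0;u_0)$. Proposition 1(b) gives (b), and the limit statement follows as in Theorem 1. ∎

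## V. Computational Consequences

All three corollaries use the following gap. Let $F_0=0$, and let $\delta_0$ be the least $\delta\ge0$ for which (3) has a $\delta$-feasible point. By compactness, $\delta_0>0$ when (3) is infeasible. Theorem 1 gives

$$J^\star\le j_0+1\ \text{ if (3) is feasible},\qquad J^\star\ge\frac{\delta_0}{\kappa\varepsilon}-1\ \text{ otherwise}. \tag{17}$$

Theorem 2 gives the same bounds for $J^\star-j_1$.

### A. Direct Methods

Call an algorithm *direct* if it uses a number of arithmetic operations and comparisons that is polynomial in the dimensions and the horizon, regardless of the numerical values of the data. Rational data are given as pairs of integers. The Riccati recursion for the finite-horizon LQG problem is an example.

**Corollary 1.** *If one of the following problems has a direct algorithm on rational data, then all three do.*

1. *Decide whether there is $X\succeq0$ with $\operatorname{Tr}[F_iX]=b_i$ for $i=1,\dots,p$.*
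2. *Given a steering problem (2) and a number $j$, decide whether $J^\star\le j$.*
3. *Given a regular two-step problem for a system (13) and a number $j$, distinguish $J^\star\le j$ from $J^\star\ge j+1$.*

*Proof.* Problem 3 is a special case of Problem 2.

Problem 2 reduces to Problem 1 by the known moment formulation [6], [7]. The matrices $\Theta_k=\mathbb E[(x_k;u_k)(x_k;u_k)^\top]$ are positive semidefinite, and the dynamics, the boundary conditions and the energy are affine in them. Conversely, any such sequence is realized by linear feedback plus independent Gaussian inputs. The sequences of bounded energy form a compact set, so a finite infimum is attained. Thus $J^\star\le j$ is a semidefinite feasibility problem of polynomial size.

To reduce Problem 1 to Problem 3, clear denominators. We use two standard bounds [12]. They follow from effective quantifier elimination [13, Theorem 14.16], applied with $X=YY^\top$, and from Cauchy's bound on roots. There is an absolute integer constant $\gamma$ such that, for integer data and $\Delta(s,M)=(2M)^{2^{\gamma s^2}}$:

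- A feasible instance of Problem 1 has a solution with all $X_{jj}\le\Delta(s,M)$.
- An infeasible instance of (3) has $\delta_0\ge1/\Delta(s,M)$.

Multiplying every $F_i$ by $\Delta(s,M)$ therefore gives an equivalent instance of (3), with $F_0=0$ and magnitude $M'=M\Delta(s,M)$. Apply Theorem 2 to that instance with

$$\varepsilon^{-1}=\kappa\,(j_0+3)\,\Delta(s,M').$$

This number is computed with $O(s^2)$ multiplications. By (17), $J^\star-j_1$ is at most $j_0+1$ in the feasible case and at least $j_0+2$ otherwise. ∎

In particular, a direct method for (13) would give one for linear programming, which is the rational-data case of Smale's ninth problem [14].

### B. Parallel Algorithms

**Corollary 2.** *For regular two-step time-invariant problems with rational data written in binary, the following tasks are P-hard under NC reductions:*

1. *computing a number between $2^{-n}J^\star$ and $2^nJ^\star$;*
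2. *computing $J^\star$ within $1/3$ for the systems (13).*

*Unless $\mathrm{NC}=\mathrm P$, neither can be done in polylogarithmic time with polynomially many processors.*

*Proof.* We use the encoding of circuit evaluation from [15]. Give each wire a variable in $[0,1]$. Impose $z=1-x$ at a NOT gate, and $z\le x$, $z\le y$, $z\ge x+y-1$ at an AND gate. Fix the inputs, and set the output to $1$. This system is feasible exactly when the circuit outputs $1$. With slack variables in $[0,1]$, it is an instance of (3) with diagonal $F_i$ and $F_0=0$.

Here $\delta_0$ is the value of a linear program with small integer data. If it is positive, Cramer's rule gives $\delta_0\ge2^{-\operatorname{poly}(s)}$. For a suitable $\varepsilon=2^{-\operatorname{poly}(s)}$, (17) becomes

$$J^\star\le j_0+1\ \text{ if feasible},\qquad J^\star\ge4^n(j_0+1)+1\ \text{ otherwise}. \tag{18}$$

The first task separates these cases. The second separates the corresponding cases for $J^\star-j_1$. Both constructions are in NC, because matrix inversion is [16]. ∎

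### C. An Unconditional Lower Bound

Fix $\nu\ge2$. In one *round*, an algorithm evaluates up to $\nu$ rational functions, each of degree at most $\nu$, of the data and of earlier results. It may choose the next round according to the signs of the results. When $\nu$ is polynomial in $n$, a bounded number of rounds suffices for a matrix inversion, a Lyapunov equation, a two-step LQG design, or a Newton step on (1) with $N=1$.

**Corollary 3.** *For infinitely many $n$ there is a family of regular two-step problems, with data of $\operatorname{poly}(n)$ bits, on which the first task of Corollary 2 requires $\Omega(\sqrt{n/\log\nu})$ rounds. The problems in the family differ only in $\Sigma_F$. The same holds for the second task.*

*Proof.* We combine the counting argument of Mulmuley [17] with the sawtooth expansion of a parabola used by Yarotsky [18].

Let $T(t)=\min(2t,2-2t)$ and $\psi(t)=t(1-t)$, so that $4\psi=T+\psi\circ T$. Iterating,

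$$V_m(\theta):=\sum_{k=1}^m4^{-k}T^k(\theta)=\psi(\theta)-4^{-m}\psi(T^m(\theta)).$$

The slopes of $V_m$ are smaller than $1$ in absolute value, so $t+V_m(t)$ is increasing. By induction on $m$, $V_m(\theta)$ is the maximum of $\sum_{k=1}^m4^{-k}t_k$ under the linear constraints

$$t_0=\theta,\qquad0\le t_k\le\min(2t_{k-1},\,2-2t_{k-1}).$$

Add the constraint $\sum_{k=1}^m4^{-k}t_k\ge\psi(\theta)-4^{-m}/8$, and consider the grid $\theta=i2^{-m-1}$, $0\le i\le2^{m+1}$. For even $i$ we have $T^m(\theta)\in\{0,1\}$, and the system is feasible. For odd $i$ we have $T^m(\theta)=1/2$, and it is infeasible.

With scaled slack variables, this is an instance of (3) with diagonal $F_i$, $F_0=0$, $M=2$ and $s=O(m)$. Its entries have $O(m)$ bits, and $b$ is quadratic in $\theta$. As in Corollary 2, one choice $\varepsilon=2^{-\operatorname{poly}(m)}$ gives (18) on the whole grid. The steering problem has $n=O(m)$, and both $\Sigma_F$ and $j_1$ are quadratic in $\theta$. After one extra round for a threshold comparison, a correct algorithm must produce different sign sequences at adjacent grid points.

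Partition the grid into runs of consecutive points that have the same signs in the first $k$ rounds. On a run, all computed values are rational functions of $\theta$. Over a common denominator their degrees are at most $2\nu^{3k}$, since one round multiplies this bound by at most $\nu^2+1$. The signs in the next round are determined by $2\nu$ polynomials of degree at most $2\nu^{3k+1}$. That round therefore splits a run into at most $8\nu^{3k+2}+1$ runs.

After $k$ rounds there are at most $\nu^{O(k^2)}$ runs. More than $2^{m+1}$ are needed, so $k^2\log\nu=\Omega(m)$. ∎

*Remark.* Without diffusion, a bounded number of rounds gives $J^\star$ within a factor $2$. Assume $W_0,M_0,\Sigma_F\succ0$, and let

$$\widehat J=\max_{H=H^\top}\ 2\operatorname{Tr}[H(\Sigma_F-M_0)]-\operatorname{Tr}[HW_0H(\Sigma_F+M_0)].$$

This is computed from one linear matrix equation. In coordinates where $W_0=I$, Lagrangian duality for the diffusion-less problem gives

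$$J^\star=\max_{\Lambda\succ-I}\operatorname{Tr}\big[M_0\Lambda(I+\Lambda)^{-1}-\Lambda\Sigma_F\big].$$

In each maximum, optimize first over the eigenvalues, as in [19]. Then $J^\star$ and $\widehat J$ are the maxima, over orthonormal bases, of

$$\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\qquad\text{and}\qquad\sum_i\frac{(x_i-y_i)^2}{x_i+y_i},$$

where $x_i$ and $y_i$ are the diagonal entries of $M_0$ and $\Sigma_F$ in the basis. Comparing terms gives $J^\star\le\widehat J\le2J^\star$. The lower bound for the first task is therefore caused by the diffusion.

## VI. Numerical Example

We illustrate the mechanism on a six-state system, using the bounds proved above. Let

$$P=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad c=(1;1;c_3),\qquad R=5,\qquad\varepsilon=10^{-9},$$

and form (10)–(11). The constraints $p_i^\top Zp_i=c_i$ ask for two unit vectors whose sum has squared length $c_3$.

For $c_3=3$, the matrix with $Z_{11}=Z_{22}=1$ and $Z_{12}=1/2$ satisfies them. Proposition 2(a) gives $J^\star\le2+10^{-9}$.

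For $c_3=5$, the inequality $p_3^\top Zp_3\le2Z_{11}+2Z_{22}$ forces a violation of at least $1/5$ in some constraint. Proposition 2(b) gives $375\,\varepsilon(1+J^\star)\ge1/5$, and hence $J^\star>5\times10^5$.

Both targets are reachable, and they differ in a single diagonal entry. The optimal energy detects whether the encoded lengths obey the triangle inequality.

## VII. Conclusions

We have shown that unconstrained two-step covariance steering can reproduce, to any accuracy, every semidefinite program with bounded diagonal. This remains true for decoupled scalar systems with matched noise and control channels. The SDP formulations of covariance steering thus reflect the worst-case difficulty of the problem, and a direct method for its optimal energy would be a direct method for semidefinite feasibility.

The proofs rely on widely separated scales. They leave open the complexity of matched systems with uniformly bounded $A$, and of time-invariant systems in continuous time with different noise and control channels.

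## References

[1] M. Goldshtein and P. Tsiotras, "Finite-horizon covariance control of linear time-varying systems," *IEEE Conference on Decision and Control*, 2017.

[2] E. Bakolas, "Optimal covariance control for discrete-time stochastic linear systems subject to constraints," *IEEE Conference on Decision and Control*, 2016.

[3] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution," Parts I and II, *IEEE Transactions on Automatic Control*, vol. 61, no. 5, 2016.

[4] K. Ito and K. Kashima, "Maximum entropy optimal density control of discrete-time linear systems and Schrödinger bridges," *IEEE Transactions on Automatic Control*, vol. 69, 2024.

[5] F. Liu and P. Tsiotras, "Reachability and controllability analysis of the state covariance for linear stochastic systems," arXiv:2406.14740.

[6] F. Liu, G. Rapakoulias, and P. Tsiotras, "Optimal covariance steering for discrete-time linear stochastic systems," arXiv:2211.00618.

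[7] I. M. Balci and E. Bakolas, "Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost," arXiv preprint, 2022.

[8] N. Kumagai and K. Oguri, "Square root-factorized covariance steering," arXiv:2601.22348.

[9] A. Itai, "Two-commodity flow," *Journal of the ACM*, vol. 25, 1978.

[10] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," *ICALP*, 2022.

[11] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Mathematics of Operations Research*, vol. 12, 1987.

[12] L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," *Journal of Global Optimization*, vol. 10, 1997.

[13] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[14] S. Smale, "Mathematical problems for the next century," *The Mathematical Intelligencer*, vol. 20, 1998.

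[15] D. Dobkin, R. J. Lipton, and S. Reiss, "Linear programming is log-space hard for P," *Information Processing Letters*, vol. 8, 1979.

[16] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM Journal on Computing*, vol. 5, 1976.

[17] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM Journal on Computing*, vol. 28, 1999.

[18] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[19] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Systems and Information Dynamics*, vol. 3, 1995.

## Appendix: Proof of Proposition 1

Let $K=sM^2$, and let $k_i$ be the number of nonzero entries of $F_i$, for $0\le i\le p$. If the $t$-th such entry has value $\phi$ and position $(j,j')$, define, using the standard basis vectors,

$$\gamma_{i,2t-1}=\tfrac12(\phi e_j+e_{j'}),\qquad\gamma_{i,2t}=\tfrac12(\phi e_j-e_{j'}).$$

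Then $|\gamma_{i,t}|\le M$ and

$$\gamma_{i,2t-1}^\top X\gamma_{i,2t-1}-\gamma_{i,2t}^\top X\gamma_{i,2t}=\phi X_{jj'} .$$

Introduce scalars $d_{i,0},\dots,d_{i,2k_i}$ and impose

$$\gamma_{i,t}^\top X\gamma_{i,t}+d_{i,t-1}+d_{i,t}=3K\qquad(1\le t\le2k_i), \tag{19}$$

$$d_{i,0}=K\quad(i\ge0),\qquad d_{i,2k_i}=K+b_i\quad(i\ge1). \tag{20}$$

The alternating sum of the equations (19) is

$$d_{i,2k_i}-d_{i,0}=\operatorname{Tr}[F_iX]. \tag{21}$$

Introduce further scalars $\chi_j$ and $\bar d_{i,t}$ and impose

$$X_{jj}+\chi_j=1\quad(1\le j\le q),\qquad d_{i,t}+\bar d_{i,t}=3K\quad\text{for }(i,t)\ne(0,2k_0). \tag{22}$$

Let $Z$ be a symmetric matrix with leading block $X$ and with all these scalars as its remaining diagonal entries. Put $k=\sum_ik_i$. The order of $Z$ is $\ell=2q+4k+2p+1\le4s$. Summing (22) and using (20)–(21) with $i=0$ gives

$$\operatorname{Tr}Z=j_0+\operatorname{Tr}[F_0X],\qquad j_0=q+3K(2k+p)+K\le6s^2M^2. \tag{23}$$

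Each of the equations (19), (20) and (22) has the form

$$\sum_{t=1}^mh_t^\top Zh_t=c',\qquad m\le3,\quad c'\in[0,3K].$$

The vectors $h_t$ are supported on different diagonal blocks, where $X$ is one block and each scalar is a block of its own. Replace this equation by the $2^{m-1}$ equations

$$(h_1\pm\dots\pm h_m)^\top Z\,(h_1\pm\dots\pm h_m)=c' .$$

These are the constraints $p_i^\top Zp_i=c_i$. For every symmetric $Z$, their average is the original equation. For block-diagonal $Z$, each of them coincides with it. Their total number is $r=12k+4p+2q+1\le12s$. Each $p_i$ has at most four nonzero entries, and $|p_i|^2\le M^2+2\le R^2$. The vector $b$ appears only on the right-hand side of (20).

(a) Let $X$ be feasible, so that all its entries lie in $[-1,1]$. Starting from $d_{i,0}=K$, define the scalars by (19) and (22). Then (20) holds by (21).

For even $t$, $d_{i,t}-K$ is a partial sum of $\operatorname{Tr}[F_iX]$, whose absolute value is at most $sM\le K$. So $d_{i,t}\in[0,2K]$. Since $0\le\gamma_{i,t}^\top X\gamma_{i,t}\le M^2\le K$, the $d_{i,t}$ with odd $t$ lie in $[0,3K]$. All the scalars are therefore nonnegative. The block-diagonal matrix $Z$ is positive semidefinite, meets every constraint, and satisfies (23).

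(b) By averaging, each of the equations (19), (20) and (22) holds within $\delta$. Since $Z\succeq0$, we have $X\succeq0$ and $\chi_j\ge0$, so $X_{jj}\le1+\delta$. The identity $\operatorname{Tr}[F_iX]=b_i$ is a signed sum of $2k_i+2\le4s$ of these equations. The identity (23) is a signed sum of $q+2k+p+2k_0+1\le4s$ of them. Both therefore hold within $4s\delta$. ∎
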